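\documentclass[11pt]{amsart}

\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\bar}{\overline}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Robustness of a Lifetime Ruin Constraint]{A Limit to the Robustness of a Constraint on the Probability of Lifetime Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayraktar and Young maximized utility of consumption in a Black--Scholes market subject to a bound on the probability of lifetime ruin. We require the bound to hold for all adapted drifts in a compact interval. For negative utility functions, and lifetimes with finite mean and unbounded support, we find an explicit range of drifts, lying between the interest rate and the investor's own estimate, with the following property. Once the interval contains this range, the investor can do no better than if the bound had to hold on every price path separately, and enlarging the interval costs nothing more. If the hazard rate is constant and exceeds the interest rate, and relative risk aversion is sufficiently high, then the threshold is exact, and beyond it the optimal strategy spends all wealth by a fixed date.
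\end{abstract}

\maketitle

\section{Introduction}

\cite{Y04} minimized the probability that an individual with a prescribed rate of consumption outlives her wealth. \cite{BY12} turned this probability into a constraint: the investor maximizes expected utility of consumption while keeping the probability of lifetime ruin below a threshold $\varphi$. For an exponential lifetime, they combined a Lagrange multiplier with the solution of \cite{KLSS86}. Under their optimal strategy, ruin occurs when marginal utility first reaches a fixed level. The strategy therefore concentrates ruin in bad markets, and it meets the constraint only because the assumed drift $\mu$ makes bad markets unlikely. In the example of Remark~\ref{rem:num}, a ruin probability of $5\%$ becomes $12\%$ if the drift is $4\%$ instead of $6\%$.

We ask how far this guarantee can be improved. The investor still computes utility with the drift $\mu$, but the ruin constraint must hold for every adapted drift with values in a compact interval $M$. We take the utility function $U$ to be negative, as are exponential utility and power utility with relative risk aversion above one. For such utilities the constraint binds at every threshold. Let $r$ be the interest rate, and let
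\begin{equation}\label{eq:Mstar}
M_* := \text{the closure of } \left\{ r+(\mu-r)\,\frac{|U(c)|}{|U(c)|+cU'(c)} \;:\; c>0 \right\},
\end{equation}
which is a subinterval of $[r,\mu]$. We prove three results.
\begin{enumerate}
\item Let the lifetime have any distribution with finite mean and unbounded support. If $M\supseteq M_*$, then the value does not depend on $M$. It equals the value of a problem in which the time of ruin may be randomized and the constraint holds on each price path separately (Theorem~\ref{thm:main}). Thus, protection against the loss of the risk premium already costs as much as protection against any bounded range of drifts.
\item Let the hazard rate be a constant $\beta>r$, and let relative risk aversion be at least $\gamma/(\beta-r)$, in which $\gamma$ is half the squared Sharpe ratio. Then spending all wealth by the $(1-\varphi)$-quantile of the lifetime is optimal if and only if $M\supseteq M_*$. We also characterize the utilities for which constant drifts suffice to force this conclusion (Theorem~\ref{thm:sharp}).
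\item For power utility with relative risk aversion $R>1$, the set $M_*$ is the single point $r+(\mu-r)/R$. With an exponential lifetime, we give the value in closed form for every $M$ (Theorem~\ref{thm:power}).
\end{enumerate}

The closest work on drift uncertainty and lifetime ruin is that of \cite{BZ15}, who minimize the ruin probability for fixed consumption under an entropic penalty. \cite{GW07} maximize utility under a robust shortfall constraint on terminal wealth. Our sets of drifts are those of \cite{CE02}. It is well known that a large enough set of priors can make a riskless position optimal; see \cite{DW92}, \cite{BCGT00}, and \cite{LR14}. Lemma~\ref{lem:suff} below is a result of that kind, proved with a least favorable measure as in \cite{HS73} and \cite{CK01}. Theorem~\ref{thm:main} needs a different argument, because the best pathwise rule is not explicit and may itself react to the market. The new step is Lemma~\ref{lem:key}, which shows that the shadow price of the pathwise constraint inherits the elasticity bounds of the dual utility. It is therefore a multiple of the density of a drift in $M_*$.

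Section 2.1 sets up the robust problem, and Section 2.2 reduces it to the choice of a stopping time. Section 3.1 proves the main result. Section 3.2 shows that its threshold cannot be improved, and Section 3.3 treats power utility.

\section{Maximizing Utility of Consumption Subject to a Robust Ruin Constraint}

We describe the market and the constraint in Section 2.1. In Section 2.2, we eliminate consumption and investment by duality, and we relate $M_*$ to a cone of functions.

\subsection{Statement of the Problem}

The riskless rate is $r>0$, and the risky asset follows $dS_t=\mu S_t\,dt+\sigma S_t\,dZ_t$, with $\mu>r$ and $\sigma>0$. Here $Z$ is a Brownian motion under $\P$, and $\{\F_t\}$ is its augmented natural filtration. Set
\[
\vartheta=\frac{\mu-r}{\sigma},\qquad \gamma=\frac{\vartheta^2}{2},\qquad H_t=e^{-(r+\gamma)t-\vartheta Z_t}.
\]
A {\it strategy} consists of a progressively measurable consumption rate $c_t\ge0$ and amount $\pi_t$ held in the risky asset, with $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ almost surely for all $t$. Wealth follows
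\[
dX_t=(rX_t-c_t)\,dt+\pi_t\left(dS_t/S_t-r\,dt\right),\qquad X_0=x>0,
\]
and the time of ruin is $\tau_0=\inf\{t:X_t=0\}$. We fix $x>0$ and $\varphi\in(0,1)$, and we assume the following throughout.
\begin{itemize}
\item[(A1)] $U$ is $C^2$ on $(0,\infty)$, with $U<0$, $U'>0$, and $U''<0$. The values $U(0)$ and $U'(0)$ are defined as limits.
\item[(A2)] The time of death $\tau_d>0$ is independent of $Z$ and has finite mean, and $p(t):=\P(\tau_d>t)>0$ for all $t<\infty$. We set $p(\infty)=0$.
\end{itemize}
The utility of a strategy is
\begin{equation}\label{eq:util}
\E\left[\int_0^{\tau_0\wedge\tau_d}U(c_t)\,dt\right]=\E\left[\int_0^{\tau_0}p(t)\,U(c_t)\,dt\right].
\end{equation}

Let $M$ be a compact interval, possibly a single point, and let $\cD(M)$ be the set of progressively measurable processes with values in $M$. For $\nu\in\cD(M)$, let $D^\nu$ be the stochastic exponential of $\int\sigma^{-1}(\nu_t-\mu)\,dZ_t$, and define $d\P^\nu=D_t^\nu\,d\P$ on each $\F_t$. Under $\P^\nu$, the risky asset has drift $\nu$, while wealth and the time of ruin remain the same functionals of the price path. If ruin occurs at the stopping time $\tau$, then the probability of lifetime ruin under the drift $\nu$ is
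\begin{equation}\label{eq:psi}
\psi^\nu(\tau)=\int\P^\nu(\tau<t)\,\P(\tau_d\in dt)=\E\left[D^\nu_\tau\,p(\tau)\,\one_{\{\tau<\infty\}}\right].
\end{equation}
It does not increase when $\tau$ is delayed. Let $W_M(x)$ be the supremum of \eqref{eq:util} subject to
\begin{equation}\label{eq:con}
\Psi_M(\tau_0):=\sup_{\nu\in\cD(M)}\psi^\nu(\tau_0)\le\varphi.
\end{equation}
Let $W_M^c(x)\ge W_M(x)$ be the value when only constant drifts $\nu\in M$ appear in \eqref{eq:con}. The problem of \cite{BY12} is the case $M=\{\mu\}$ and $p(t)=e^{-\beta t}$.

\subsection{Reduction to a Stopping Problem}

Let $I$ be the inverse of $U'$, extended by zero on $[U'(0),\infty)$. Since $U$ is bounded above, $I(0+)=\infty$. Define
\[
u(y)=\inf_{c>0}\{cy-U(c)\},\qquad y\ge0.
\]
This function is continuous, concave, and non-decreasing. For $y>0$, we have $u'(y)=I(y)$ and $u(y)=yI(y)-U(I(y))>yI(y)$. Put $Y_t^y=yH_t/p(t)$ and, for a stopping time $\tau$,
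\[
C(\tau,y)=\E\left[\int_0^\tau p(t)\,u(Y^y_t)\,dt\right],\qquad J(\tau)=\min_{y\ge0}\{xy-C(\tau,y)\}.
\]
For every $c>0$, we have $0\le C(\tau,y)\le C(\infty,y)\le cy/r+|U(c)|\,\E\tau_d$. We can therefore fix $\bar y$ such that $xy>C(\infty,y)$ for $y\ge\bar y$. All the minima over $y$ below are attained in $[0,\bar y]$.

The next lemma is the usual duality for a fixed stopping time, as in \cite{KW00}.

\begin{lemm}\label{lem:dual}
For a stopping time $\tau>0$, the supremum of \eqref{eq:util} over strategies with $\tau_0=\tau$ equals $J(\tau)$. If $U'(0)=\infty$, it is attained by $c_t=I(Y_t^y)$, in which $y>0$ is a minimizer in $J(\tau)$. In particular,
\[
W_M(x)=\sup\{J(\tau):\tau>0,\ \Psi_M(\tau)\le\varphi\},
\]
and similarly for $W_M^c$.
\end{lemm}

\begin{proof}
Up to $\tau_0$, the process $H_tX_t+\int_0^tH_sc_s\,ds$ is a non-negative local martingale, so $\E\int_0^{\tau_0}H_tc_t\,dt\le x$. Since $p(t)U(c_t)\le yH_tc_t-p(t)u(Y^y_t)$, the utility is at most $J(\tau_0)$.

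Conversely, let $c>0$ satisfy $\E\int_0^\tau H_tc_t\,dt=x$. By martingale representation, $X_t=H_t^{-1}\E[\int_{t\wedge\tau}^\tau H_sc_s\,ds\,|\,\F_t]$ is the wealth of a strategy that consumes $c$ until $\tau$. Its first zero is $\tau$, because $c>0$. Now, $y\mapsto\E\int_0^\tau H_tI(Y_t^y)\,dt$ is finite, since $yI(y)\le u(y)$. It is continuous and decreases from $\infty$ to $0$, so it equals $x$ for some $y>0$. For that $y$, consuming $I(Y^y)$ until $\tau$ gives utility $xy-C(\tau,y)\ge J(\tau)$. If $U'(0)=\infty$, then $I>0$ and we are done. Otherwise, use $(1-\eps)I(Y^y)+\eps c_0$ with the constant $c_0=x/\E\int_0^\tau H_t\,dt$, apply the concavity of $U$, and let $\eps\downarrow0$.
\end{proof}

Let $\eta(y)=yu'(y)/u(y)\in[0,1)$, and let $\eta_-$ and $\eta_+$ be its infimum and supremum over $y>0$. Write
\[
\mu_\alpha=\mu-(\mu-r)\alpha .
\]
Substituting $y=U'(c)$ in \eqref{eq:Mstar} shows that $M_*=\{\mu_\alpha:\eta_-\le\alpha\le\eta_+\}$. For example, exponential utility has $M_*=[r,\mu]$.

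Let $\cK$ be the set of functions $f:(0,\infty)\to[0,\infty)$ such that
\[
l^{\eta_-}f(z)\le f(lz)\le l^{\eta_+}f(z)\qquad\text{for all } z>0,\ l\ge1.
\]
Then $u\in\cK$. The set $\cK$ is closed under sums, non-negative multiples, rescaling of the argument, convergent integrals, finite maxima, and arbitrary infima. Each $f\in\cK$ is continuous, satisfies $f(z)\le f(1)(1+z)$, and is either zero or everywhere positive.

\begin{lemm}\label{lem:density}
Let $0\le s<t$ and $y>0$, and let $f\in\cK$ be non-zero. There exists $\nu\in\cD(M_*)$ such that
\[
\frac{\E[f(yH_t)\,|\,\F_v]}{\E[f(yH_t)\,|\,\F_s]}=\frac{D_v^\nu}{D_s^\nu},\qquad s\le v\le t.
\]
The same holds if $f$ depends measurably on an $\F_s$-measurable parameter.
\end{lemm}

\begin{proof}
Normalize $f(1)=1$, and let $h(v,z)=\E f(zH_{t-v})$, with the parameter held fixed. For $v<t$, the function $h$ is smooth and positive, and $h(v,\cdot)\in\cK$. Hence $\alpha_v:=(zh_z/h)(v,yH_v)$ lies in $[\eta_-,\eta_+]$. The martingale $h(v,yH_v)$ is continuous on $[s,t]$, and It\^o's formula gives $dh=-\vartheta\alpha_v h\,dZ_v$. Take $\nu_v=\mu_{\alpha_v}$ on $[s,t)$, and any value in $M_*$ elsewhere.
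\end{proof}

\section{Main Result}

We first compare the robust constraint with a constraint imposed on each price path. We then return to the exponential lifetime of \cite{BY12}, identify the optimal strategy, and show that all of $M_*$ is needed.

\subsection{The Pathwise Constraint}

A {\it pathwise rule} $a$ consists of dates $0=t_0<\dots<t_n<t_{n+1}=\infty$ and weights $a_0,\dots,a_{n+1}\ge0$ that sum to one. For $k\le n$, the weight $a_k$ is a Borel function of $(Z_{t_0},\dots,Z_{t_k})$, and we require
\begin{equation}\label{eq:path}
\sum_{k=0}^na_k\,p(t_k)\le\varphi\qquad\text{on every path.}
\end{equation}
We interpret $a_k$ as the probability of ruin at $t_k$, given the price path. Then \eqref{eq:path} bounds the probability of lifetime ruin whatever the market does. Define
\begin{equation}\label{eq:Wbar}
C(a,y)=\E\left[\sum_{k=0}^{n+1}a_k\int_0^{t_k}p(t)\,u(Y^y_t)\,dt\right],\qquad \bar W(x)=\sup_a\,\min_{y\ge0}\{xy-C(a,y)\}.
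\end{equation}
The supremum is over all pathwise rules on all finite sets of dates. We write $p_k=p(t_k)$ and $A_k=1-\sum_{j<k}a_j$.

\begin{lemm}\label{lem:key}
Let $y>0$, and let $\tau$ be a stopping time with values in $\{t_0,\dots,t_{n+1}\}$ such that $\Psi_{M_*}(\tau)\le\varphi$. Then there exists a pathwise rule $a$ with $C(a,y)\le C(\tau,y)$.
\end{lemm}

\begin{proof}
For $k\le n$, put $\xi_k=yH_{t_k}$ and
\[
\ell_k(z)=\E\left[\int_{t_k}^{t_{k+1}}p(t)\,u\big(zH_{t-t_k}/p(t)\big)\,dt\right].
\]
Each $\ell_k$ is a positive member of $\cK$, and by the Markov property,
\[
C(\tau,y)=\E\sum_{k=0}^n\ell_k(\xi_k)\one_{\{\tau>t_k\}},\qquad C(a,y)=\E\sum_{k=0}^n\ell_k(\xi_k)A_{k+1}.
\]

{\it Step 1: shadow prices.} We construct functions $m_k(z,b)$, for $z>0$ and $b\ge0$, such that
\begin{equation}\label{eq:prop}
m_k(\cdot,b)\in\cK,\qquad m_k(z,\cdot)\text{ is non-increasing and vanishes on }[p_k,\infty).
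\end{equation}
We then set $V_k(z,b)=\int_b^\infty m_k(z,b')\,db'$. The variable $b$ is the probability of ruin that the investor has left to spend.

Start from $m_{n+1}=0$. Given $m_{k+1}$, let $\bar m_k(z,b)=\E\, m_{k+1}(zH_{t_{k+1}-t_k},b)$, with $\bar m_n=0$, and define
\[
\bar V_k(z,b)=\ell_k(z)+\int_b^\infty\bar m_k(z,b')\,db',\qquad
\lambda_k(z)=\min_{0\le b<p_k}\frac{\bar V_k(z,b)}{p_k-b}.
\]
The minimum is attained, since $\bar V_k\ge\ell_k>0$. The smallest minimizer $b_k(z)$ is a Borel function of $z$. Set
\[
m_k(z,b)=\max\{\bar m_k(z,b),\lambda_k(z)\}\,\one_{\{b<p_k\}}.
\]
By the closure properties of $\cK$, the functions $\bar m_k(\cdot,b)$, $\bar V_k(\cdot,b)$, $\lambda_k$, and $m_k(\cdot,b)$ all belong to $\cK$. Thus, \eqref{eq:prop} holds.

The convex function $b\mapsto\bar V_k(z,b)-\lambda_k(z)(p_k-b)$ is non-negative on $[0,p_k)$ and vanishes at $b_k(z)$. Hence $\bar m_k\ge\lambda_k$ on $(0,b_k)$ and $\bar m_k\le\lambda_k$ on $(b_k,p_k)$. Integrating, we obtain
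\begin{equation}\label{eq:V}
V_k(z,b)=\begin{cases}\bar V_k(z,b),& b\le b_k(z),\\ \lambda_k(z)\,(p_k-b)^+,& b\ge b_k(z),\end{cases}
\qquad\text{and}\qquad V_k\le\bar V_k .
\end{equation}

{\it Step 2: a pathwise rule with $C(a,y)=V_0(y,\varphi)$.} Let $B_0=\varphi$ and, for $k\le n$,
\[
B_{k+1}=\min\{B_k,b_k(\xi_k)\},\qquad q_k=\min\left\{1,\frac{(B_k-b_k(\xi_k))^+}{p_k-b_k(\xi_k)}\right\},\qquad a_k=A_kq_k .
\]
Put $a_{n+1}=A_{n+1}$. In each of the cases $B_k\le b_k(\xi_k)$, $b_k(\xi_k)<B_k<p_k$, and $B_k\ge p_k$, these definitions and \eqref{eq:V} give
\[
q_kp_k+(1-q_k)B_{k+1}\le B_k,\qquad V_k(\xi_k,B_k)=(1-q_k)\bar V_k(\xi_k,B_{k+1}).
\]
The first relation yields $a_kp_k\le A_kB_k-A_{k+1}B_{k+1}$, and summing proves \eqref{eq:path}. Since $A_{k+1}$ and $B_{k+1}$ are $\F_{t_k}$-measurable, the second yields
\[
\E[A_kV_k(\xi_k,B_k)]=\E[A_{k+1}\ell_k(\xi_k)]+\E[A_{k+1}V_{k+1}(\xi_{k+1},B_{k+1})],
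\]
in which the last term is absent for $k=n$. Summing gives $C(a,y)=V_0(y,\varphi)$.

{\it Step 3: $C(\tau,y)\ge V_0(y,\varphi)$.} The variable $p(\tau)$ is $\F_{t_n}$-measurable. For $k\le n$, let
\[
Q_k=\esssup_{\nu\in\cD(M_*)}\E^\nu[p(\tau)\,|\,\F_{t_k}],\qquad
\Gamma_k=\E\bigg[\sum_{j=k}^n\ell_j(\xi_j)\one_{\{\tau>t_j\}}\,\bigg|\,\F_{t_k}\bigg].
\]
The conditional expectation in $Q_k$ depends only on the drift after $t_k$, and drifts can be pasted at $t_k$ on any event in $\F_{t_k}$. The family that defines $Q_k$ is therefore directed upward, and monotone convergence gives the usual inequality
\begin{equation}\label{eq:super}
\E^\nu[Q_{k+1}\,|\,\F_{t_k}]\le Q_k,\qquad\nu\in\cD(M_*),\quad k<n.
\end{equation}

We prove by backward induction that $\Gamma_k\ge V_k(\xi_k,Q_k)$. On $\{\tau\le t_k\}$, we have $Q_k=p(\tau)\ge p_k$, so the right side is zero. On $\{\tau>t_n\}$, we have $\Gamma_n=\ell_n(\xi_n)=\bar V_n(\xi_n,Q_n)\ge V_n(\xi_n,Q_n)$. Now let $k<n$. Since $m_{k+1}$ is non-increasing in $b$,
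\begin{equation}\label{eq:tangent}
V_{k+1}(\xi_{k+1},Q_{k+1})\ge V_{k+1}(\xi_{k+1},Q_k)-m_{k+1}(\xi_{k+1},Q_k)\,(Q_{k+1}-Q_k).
\end{equation}
Apply Lemma~\ref{lem:density} to $f=m_{k+1}(\cdot,Q_k)\in\cK$, on the event that this function is not zero. For the resulting $\nu\in\cD(M_*)$, \eqref{eq:super} gives
\[
\E\big[m_{k+1}(\xi_{k+1},Q_k)(Q_{k+1}-Q_k)\,\big|\,\F_{t_k}\big]=\bar m_k(\xi_k,Q_k)\;\E^\nu[Q_{k+1}-Q_k\,|\,\F_{t_k}]\le0 .
\]
By the induction hypothesis and \eqref{eq:tangent}, on $\{\tau>t_k\}$ we have
\[
\Gamma_k\ge\ell_k(\xi_k)+\E[V_{k+1}(\xi_{k+1},Q_k)\,|\,\F_{t_k}]=\bar V_k(\xi_k,Q_k)\ge V_k(\xi_k,Q_k).
\]
This completes the induction. Finally, $Q_0=\Psi_{M_*}(\tau)\le\varphi$, so $C(\tau,y)=\Gamma_0\ge V_0(y,\varphi)$.
\end{proof}

A pathwise rule uses lotteries, which our market does not offer. The next lemma replaces them by bets on the risky asset over short intervals, on which a bounded drift has little effect.

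\begin{lemm}\label{lem:impl}
For every compact interval $M$, we have $W_M(x)\ge\bar W(x)$.
\end{lemm}

\begin{proof}
Fix a pathwise rule $a$. Multiplying $a_0,\dots,a_n$ by $1-\delta$ and moving the remaining weight to $t_{n+1}$ changes $C(a,\cdot)$ by at most $\delta\,C(\infty,\bar y)$ on $[0,\bar y]$. We may therefore assume that \eqref{eq:path} holds with some $\varphi'<\varphi$.

For $\eps>0$, let $E_k=[t_k+k\eps,\,t_k+(k+1)\eps]$, $0\le k\le n$. Delete these intervals from the time axis, and join the remaining increments of $Z$ into a Brownian motion $\tilde Z$. Let $\chi_k$ be the standard normal distribution function evaluated at $\eps^{-1/2}$ times the increment of $Z$ over $E_k$. Under $\P$, the $\chi_k$ are independent uniform variables, independent of $\tilde Z$. Evaluate the rule on $\tilde Z$, and put $q_k=a_k/A_k$, with $q_k=1$ if $A_k=0$. Note that $q_k$ is known at the left endpoint of $E_k$. Let $N$ be the first $k\le n$ with $\chi_k\le q_k$, and let $N=n+1$ if there is none. Then
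\[
\tau^\eps=t_N+(N+1)\eps
\]
is a positive stopping time, and $\P(N=k\,|\,\tilde Z)=a_k$.

We first check the constraint. Let $B_k=\min\{1,(\varphi'-\sum_{j<k}a_jp_j)/A_k\}$, with $B_k=1$ if $A_k=0$. Then $B_0=\varphi'$, $0\le B_k\le1$, and
\begin{equation}\label{eq:budget}
q_kp_k+(1-q_k)B_{k+1}\le B_k,
\end{equation}
with all terms known at the left endpoint of $E_k$. Let $\Lambda=\max_{\nu\in M}|\nu-\mu|/\sigma$, and take $\nu\in\cD(M)$. The ratio of the values of $D^\nu$ at the right and left endpoints of $E_k$ has conditional mean one and conditional second moment at most $e^{\Lambda^2\eps}$. Hence, given the past at the left endpoint, the $\P^\nu$-probability of $\{\chi_k\le q_k\}$ is within $\delta_\eps:=(e^{\Lambda^2\eps}-1)^{1/2}$ of $q_k$. Put $\Pi_k=p_N\one_{\{N<k\}}+B_k\one_{\{N\ge k\}}$. By \eqref{eq:budget}, $\E^\nu\Pi_{k+1}\le\E^\nu\Pi_k+\delta_\eps$. Since $p(\tau^\eps)\le\Pi_{n+1}$, we obtain $\Psi_M(\tau^\eps)\le\varphi'+(n+1)\delta_\eps\le\varphi$ for small $\eps$.

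Next, define $\tilde Y^y$ from $\tilde Z$ as $Y^y$ is defined from $Z$. The law of $(\tilde Z,N)$ does not depend on $\eps$, and $C(a,y)=\E\int_0^{t_N}p(t)u(\tilde Y^y_t)\,dt$. Therefore,
\[
|C(\tau^\eps,y)-C(a,y)|\le\int_0^\infty p(t)\,\E\big|u(Y_t^y)-u(\tilde Y_t^y)\big|\,dt+\E\int_{t_N}^{t_N+(n+1)\eps}p(t)\,u(\tilde Y_t^y)\,dt .
\]
The variable $Z_t-\tilde Z_t$ is centered with variance at most $2(n+1)\eps$, and $u(\tilde Y_t^y)$ has the law of $u(Y_t^y)$. By uniform integrability and dominated convergence, both terms tend to zero with $\eps$. The functions $C(\tau^\eps,\cdot)$ are monotone and their limit is continuous, so the convergence is uniform on $[0,\bar y]$. Thus, $J(\tau^\eps)\to\min_y\{xy-C(a,y)\}$, and Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. For every compact interval $M\supseteq M_*$, and in particular for every compact interval $M\supseteq[r,\mu]$,
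\[
W_M(x)=\bar W(x).
\]
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:dual} and \ref{lem:impl}, it suffices to show that $J(\tau)\le\bar W(x)$ whenever $\Psi_{M_*}(\tau)\le\varphi$. Round $\tau$ up to the set $\{j2^{-i}:0\le j\le i2^i\}\cup\{\infty\}$. The resulting stopping times satisfy the same constraint and decrease to $\tau$ as $i\to\infty$. By Lemma~\ref{lem:key} and dominated convergence, $C(\tau,y)\ge\inf_aC(a,y)$ for $y>0$. This extends to $y=0$, because $C(\tau,\cdot)$ is continuous and each $C(a,\cdot)$ is non-decreasing. Hence
\[
J(\tau)\le\min_{0\le y\le\bar y}\ \sup_a\,\{xy-C(a,y)\}.
\]
The pathwise rules form a convex set, since two sets of dates can be merged. The expression in braces is affine in $a$, and it is convex and continuous in $y$ on a compact interval. Under these conditions, the minimax theorem of \cite{F53} allows us to interchange the minimum and the supremum. The right side then becomes $\bar W(x)$.
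\end{proof}

\subsection{Sharpness of the Threshold}

In this section, we assume that
\begin{equation}\label{eq:ass}
p(t)=e^{-\beta t}\qquad\text{and}\qquad(\beta-r)\,R(c)\ge\gamma\quad\text{for all }c>0,
\end{equation}
in which $R(c)=-cU''(c)/U'(c)$. Then $R$ is bounded away from zero, so $U'(0)=\infty$, and $u$ is $C^2$ and strictly concave on $(0,\infty)$. Let
\[
T=-\beta^{-1}\ln\varphi,
\]
and let $y_T>0$ be the unique minimizer in $J(T)$. The {\it fixed-horizon strategy} consumes $I(Y_t^{y_T})$ and exhausts wealth exactly at time $T$. Its utility is $J(T)$, and its probability of lifetime ruin is $\varphi$ under every drift.

The following condition on $u$ and $M$ will govern the case of constant drifts:
\begin{equation}\label{eq:mix}
u(y)=\int y^\alpha\,\omega(d\alpha),\quad y>0,\quad\text{for a finite positive measure $\omega$ on $\{\alpha:\mu_\alpha\in M\}$.}
\end{equation}

\begin{lemm}\label{lem:suff}
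Assume \eqref{eq:ass}. If $M\supseteq M_*$, then $W_M(x)=J(T)$. If \eqref{eq:mix} holds, then $W_M^c(x)=J(T)$.
\end{lemm}

\begin{proof}
Fix $y>0$ and a stopping time $\tau$ that satisfies the relevant constraint, and write $Y=Y^y$. Suppose that $G$ is a positive mixture of densities $D^\nu$ with $\psi^\nu(\tau)\le\varphi$, and that
\begin{equation}\label{eq:cross}
G_t\ge u(Y_t)\ \text{ for }t\le T,\qquad G_t\le u(Y_t)\ \text{ for }t\ge T .
\end{equation}
By \eqref{eq:psi}, $\beta\,\E\int_0^\tau e^{-\beta t}D_t^\nu\,dt=1-\psi^\nu(\tau)\ge1-\varphi$, with equality when $\tau$ is replaced by $T$. Therefore,
\[
C(\tau,y)-C(T,y)\ge\E\int_0^\infty\big(\one_{\{t<\tau\}}-\one_{\{t<T\}}\big)e^{-\beta t}G_t\,dt\ge0.
\]
Taking $y=y_T$ gives $J(\tau)\le J(T)$. It remains to find $G$.

The generator of $Y$ is $\mathcal Lf=(\beta-r)yf'+\gamma y^2f''$. Since $yu''(y)=-I(y)/R(I(y))$, we have $\mathcal Lu=gu$, in which
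\[
g(y)=\eta(y)\left(\beta-r-\frac{\gamma}{R(I(y))}\right)\in[0,\beta-r].
\]
By It\^o's formula, $u(Y_t)=u(y)\exp(\int_0^tg(Y_s)\,ds)\,D_t^{\nu'}$ with $\nu'_t=\mu_{\eta(Y_t)}\in M_*$. In particular, $u(Y)$ is a submartingale. If $M\supseteq M_*$, take $G_t=\E[u(Y_T)\,|\,\F_t]$ for $t\le T$ and $G_t=u(Y_T)D_t^{\nu'}/D_T^{\nu'}$ for $t\ge T$. Then \eqref{eq:cross} holds, and by Lemma~\ref{lem:density}, $G$ is a multiple of some $D^\nu$ with $\nu\in\cD(M_*)$.

Now assume \eqref{eq:mix}. Since $u(y)\le u(1)(1+y)$, the measure $\omega$ is carried by $[0,1]$. Put $k(\alpha)=\alpha(\beta-r-\gamma(1-\alpha))$, so that $\mathcal Ly^\alpha=k(\alpha)y^\alpha$ and $(Y_t)^\alpha=y^\alpha e^{k(\alpha)t}D_t^{\mu_\alpha}$. On $[0,1]$, we have $k(\alpha)<0$ exactly when $0<\alpha<\alpha_0:=1-(\beta-r)/\gamma$. If $\omega$ charged this set, then $y^{-\alpha_0}\mathcal Lu(y)=\int k(\alpha)y^{\alpha-\alpha_0}\,\omega(d\alpha)$ would tend to $-\infty$ as $y\downarrow0$, contrary to $g\ge0$. Hence $k\ge0$ $\omega$-almost everywhere, and $G_t=\int y^\alpha e^{k(\alpha)T}D_t^{\mu_\alpha}\,\omega(d\alpha)$ satisfies \eqref{eq:cross}.
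\end{proof}

\begin{lemm}\label{lem:nec}
Assume \eqref{eq:ass}. Let $s<T$, and let $\zeta$ be bounded and $\F_s$-measurable, with $\E[\zeta\,u(Y_T^{y_T})]>0$. Then there exists a stopping time $\tau>0$ such that $J(\tau)>J(T)$ and such that $\psi^\nu(\tau)\le\varphi$ for every bounded drift $\nu$ with $\E^\nu\zeta\le0$.
\end{lemm}

\begin{proof}
Define $\tau_\eps$ by $e^{-\beta\tau_\eps}=\varphi(1+\eps\zeta)$. For small $\eps>0$, we have $\tau_\eps>s$, so $\tau_\eps$ is a stopping time, and $\psi^\nu(\tau_\eps)=\varphi(1+\eps\,\E^\nu\zeta)$. Since $\int_T^{\tau_\eps}e^{-\beta t}dt=-\eps\varphi\zeta/\beta$, dominated convergence gives
\[
C(\tau_\eps,y)=C(T,y)-\frac{\eps\varphi}{\beta}\,\E[\zeta\,u(Y_T^y)]+o(\eps),
\]
uniformly in $y\in[0,\bar y]$. Because $y_T$ is the unique minimizer in $J(T)$, minimizers in $J(\tau_\eps)$ converge to $y_T$. Evaluating at these minimizers, we find
\[
J(\tau_\eps)\ge J(T)+\frac{\eps\varphi}{\beta}\,\E[\zeta\,u(Y_T^{y_T})]+o(\eps).\qedhere
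\]
\end{proof}

\begin{thm}\label{thm:sharp}
Assume {\rm(A1)} and \eqref{eq:ass}, and let $M$ be a compact interval.
\begin{enumerate}
\item[(a)] The fixed-horizon strategy attains $W_M(x)$ if and only if $M\supseteq M_*$. Consequently, $\bar W(x)=J(T)$, and $W_M(x)>\bar W(x)$ whenever $M\not\supseteq M_*$.
\item[(b)] It attains $W_M^c(x)$ if and only if \eqref{eq:mix} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}, and then Theorem~\ref{thm:main} gives $\bar W(x)=J(T)$. For necessity, write $Y=Y^{y_T}$ and $h(t,y)=\E\,u(Y^y_{T-t})$. As $t\uparrow T$, we have $h(t,y)\to u(y)$ and $yh_y(t,y)=\E[Y^y_{T-t}I(Y^y_{T-t})]\to yu'(y)$.

(a) Let $\hat\nu(t,y)=\mu-(\mu-r)\,yh_y(t,y)/h(t,y)$. As in Lemma~\ref{lem:density}, $h(t,Y_t)/h(0,y_T)$ is the density of the drift $\hat\nu(t,Y_t)$. Suppose that $M=[\nu_1,\nu_2]$ does not contain $M_*$. Then $\mu_{\eta(y)}\notin M$ for some $y$. Since $\hat\nu(t,y)\to\mu_{\eta(y)}$ as $t\uparrow T$, there exist $s<T$ and a non-empty open set $O\subset(0,s)\times(0,\infty)$ such that either $\hat\nu<\nu_1$ on $O$ or $\hat\nu>\nu_2$ on $O$. In the first case, let $\zeta$ be the value at time $s$ of the process
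\[
\int_0^t\one_O(v,Y_v)\,\big(\nu_1\,dv-dS_v/S_v\big),
\]
stopped when it leaves $(-1,1)$. In the second case, use $dS_v/S_v-\nu_2\,dv$ as the integrator. The stopped process is a supermartingale under every drift in $\cD(M)$, so $\E^\nu\zeta\le0$ for those drifts.

Under $\hat\nu$, its drift is positive while $(t,Y_t)\in O$ and zero otherwise. With positive probability, $(t,Y_t)$ spends positive time in $O$ before the stopping occurs. Indeed, otherwise the process would vanish identically and never be stopped, and $(t,Y_t)$ would spend no time in $O$, although $Y_t$ has a positive density. Thus, $\E[\zeta u(Y_T)]=h(0,y_T)\,\E^{\hat\nu}\zeta>0$, and Lemma~\ref{lem:nec} gives $W_M(x)>J(T)$.

(b) Suppose that $W_M^c(x)=J(T)$, and fix $s\in(0,T)$. The map $\nu\mapsto D_s^\nu$ is continuous from $M$ to $L^1(\F_s)$, so the probability mixtures of these densities form a weakly compact convex set. Suppose that $h(s,Y_s)/h(0,y_T)$ lies outside this set. By the Hahn--Banach theorem, and after subtracting a constant, we obtain a bounded $\F_s$-measurable $\zeta$ with $\E^\nu\zeta\le0<\E[\zeta u(Y_T)]$ for all constant $\nu\in M$. Lemma~\ref{lem:nec} then gives $W_M^c(x)>J(T)$, a contradiction.

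So $h(s,Y_s)$ is a positive mixture of the $D_s^{\mu_\alpha}$ with $\mu_\alpha\in M$, each of which is a constant multiple of $(Y_s)^\alpha$. Since $Y_s$ has full support, $h(s,y)=\int y^\alpha\,\omega_s(d\alpha)$ for all $y>0$, with $\omega_s$ a positive measure on the compact set $\{\alpha:\mu_\alpha\in M\}$. Its mass $h(s,1)$ tends to $u(1)$ as $s\uparrow T$. Any weak limit point of the $\omega_s$ satisfies \eqref{eq:mix}.
\end{proof}

\begin{rem}
Condition \eqref{eq:mix} forces $u$ to be real analytic. It therefore fails for every $M$ if $U$ is a small, non-zero, compactly supported smooth perturbation of a power utility with $R>1$ and $(\beta-r)R>\gamma$. For such a utility, $W_M^c(x)>\bar W(x)$ for every compact interval $M$. Thus, Theorem~\ref{thm:main} is false if only constant drifts are allowed.
\end{rem}

\subsection{Power Utility}

Let $U(c)=c^{1-R}/(1-R)$ with $R>1$; we no longer assume \eqref{eq:ass}. Then $\eta=1-1/R$ is constant, $u(y)=y^\eta/\eta$, and $M_*$ is the single point $\mu_\eta=r+(\mu-r)/R$. When $p$ is continuous and strictly decreasing, define $F$ on $[0,1]$ by
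\[
F(p(t))=\int_0^tp(s)^{1/R}\,e^{-\eta(r+\gamma/R)s}\,ds,\qquad 0\le t\le\infty,
\]
and let $\check F$ be the largest convex function below $F$.

\begin{thm}\label{thm:power}
Let $U$ be as above, assume {\rm(A2)}, and let $M$ be a compact interval.
\begin{enumerate}
\item[(a)] If $p$ is continuous and strictly decreasing and $\mu_\eta\in M$, then
\[
W_M(x)=W_M^c(x)=\bar W(x)=\check F(\varphi)^R\,U(x).
\]
The supremum in \eqref{eq:Wbar} is attained by a lottery, with constant weights, between at most two dates in $[0,\infty]$.
\item[(b)] If $p(t)=e^{-\beta t}$, put $K=\beta/R+\eta(r+\gamma/R)$. Then, for every $M$,
\[
W_M(x)=W_M^c(x)=\left(\frac{1-\varphi^\theta}{K}\right)^{R}U(x),
\]
in which $\theta$ is the smallest root of
\begin{equation}\label{eq:theta}
(1-\theta)(K-\beta\theta)=\frac{\operatorname{dist}(\mu_\eta,M)^2}{2\sigma^2}\,\theta .
\end{equation}
In particular, $W_M(x)=\bar W(x)$ if and only if $\mu_\eta\in M$.
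\end{enumerate}
\end{thm}

\begin{proof}
We use two identities, the second for constants $A>0$:
\[
p(t)\,u(Y_t^y)=\frac{y^\eta}{\eta}\,p(t)^{1/R}e^{-\eta(r+\gamma/R)t}D_t^{\mu_\eta},\qquad
\min_{y\ge0}\left\{xy-A\,\frac{y^\eta}{\eta}\right\}=A^R\,U(x).
\]

(a) By the first identity, $C(\tau,y)=(y^\eta/\eta)\,\E^{\mu_\eta}F(p(\tau))$, in which the law of $\tau$ on $[0,\infty]$ is determined by $t\mapsto\P^{\mu_\eta}(\tau\le t)$. The function $\check F$ is non-increasing. If $\psi^{\mu_\eta}(\tau)\le\varphi$, then Jensen's inequality gives $\E^{\mu_\eta}F(p(\tau))\ge\check F(\varphi)$. Hence $W_M^c(x)\le\check F(\varphi)^RU(x)$. Since $F$ is continuous, $(\varphi,\check F(\varphi))$ is a convex combination of at most two points of its graph. These points define a pathwise rule with constant weights and $C(a,y)=\check F(\varphi)y^\eta/\eta$. With Lemma~\ref{lem:impl}, this gives $\check F(\varphi)^RU(x)\le\bar W(x)\le W_M(x)\le W_M^c(x)$.

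(b) Here $F(b)=(1-b^{K/\beta})/K$. If $\mu_\eta\in M$, then part (a) gives the formula with $\theta=\min\{1,K/\beta\}$. Otherwise, let $\nu_0$ be the point of $M$ nearest to $\mu_\eta$, and let $\Delta=(\nu_0-\mu_\eta)/\sigma\ne0$. The smallest root of \eqref{eq:theta} now lies in $(0,\min\{1,K/\beta\})$. Put $\kappa=1/(1-\theta)$ and
\[
L_t=e^{(\beta-K)t}\,D_t^{\mu_\eta}/D_t^{\nu_0}=\exp\big((\beta-K-\Delta^2/2)\,t-\Delta Z_t^0\big),
\]
in which $Z^0_t=Z_t-(\nu_0-\mu)t/\sigma$ is a $\P^{\nu_0}$-Brownian motion. Equation \eqref{eq:theta} says that $e^{-\beta t}L_t^\kappa$ is a $\P^{\nu_0}$-martingale. Also,
\[
C(\tau,y)=\frac{y^\eta}{\eta}\,\frac{1-\rho(\tau)}{K},\qquad \rho(\tau):=\E\big[D_\tau^{\nu_0}e^{-\beta\tau}L_\tau\one_{\{\tau<\infty\}}\big].
\]
If $\psi^{\nu_0}(\tau)\le\varphi$, then H\"older's inequality and optional sampling give
\[
\rho(\tau)\le\E\big[D_\tau^{\nu_0}e^{-\beta\tau}L^\kappa_\tau\one_{\{\tau<\infty\}}\big]^{1-\theta}\,\psi^{\nu_0}(\tau)^\theta\le\varphi^\theta .
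\]
Let $\tau^*=\inf\{t:L_t^\kappa=1/\varphi\}>0$. Before $\tau^*$, we have $e^{-\beta t}L_t^\kappa\le e^{-\beta t}/\varphi$. Optional stopping therefore gives $\psi^{\nu_0}(\tau^*)=\varphi$ and $\rho(\tau^*)=\varphi^\theta$. For $\nu\in\cD(M)$, we have $(\nu_t-\nu_0)\Delta\ge0$, so $e^{-\beta t}L_t^\kappa$ is a $\P^\nu$-supermartingale and $\psi^\nu(\tau^*)\le\varphi$. Thus, $\tau^*$ is feasible and optimal in both problems.
\end{proof}

\begin{rem}\label{rem:num}
Take $r=0.02$, $\mu=0.06$, $\sigma=0.2$, $\beta=0.04$, $R=2$, and $\varphi=0.05$. Then \eqref{eq:ass} holds, $K=0.035$, and $\mu_\eta=0.04$. For $M=\{\mu\}$, the time $\tau^*$ is the time of ruin in \cite{BY12}, and the Laplace transform of a Brownian passage time gives $\psi^{0.04}(\tau^*)=\varphi^{1/\sqrt2}\approx0.12$.

Relative to never being ruined, the allowance $\varphi$ is worth as much as multiplying initial wealth by $(1-\varphi^\theta)^{-R/(R-1)}$. This factor is about $1.37$ for $M=\{0.06\}$, $1.23$ for $M=[0.05,0.06]$, and $1.16$ for $M=[0.04,0.06]$. It stays at $1.16$ for every larger interval, and there the fixed-horizon strategy is optimal.
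\end{rem}

\begin{rem}
The assumption $U<0$ is what makes $u$ positive with elasticity in $[0,1]$, and we make no claim for utilities that take positive values. Theorem~\ref{thm:main} concerns values and does not assert that an optimal strategy exists. We have proved that its condition $M\supseteq M_*$ is necessary in the settings of Theorems~\ref{thm:sharp} and \ref{thm:power}(b) only.
\end{rem}

\end{document}
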